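# When Is the Regularized Geodesic Distance Symmetric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet-regularized geodesic distance generally changes when source and target are exchanged. We determine what this symmetry error measures. For large smoothing weights it recovers the Robin function and then the curvature. For small weights it compares the two angles of geodesic bigons. We deduce that on a closed surface the regularized distance is a metric for every weight exactly when the surface is a round sphere, a round projective plane or a flat torus. In all dimensions it is a metric on geodesic orbit spaces, but not on every homogeneous space. We also classify the analytic surfaces on which the error vanishes to first order. They include the oblate ellipsoids of revolution, but not the prolate ones.

## 1 Introduction

Geodesic distance is singular on the cut locus, and many tasks in geometry processing work better with a smoothed substitute. Edelstein, Guillen, Solomon and Ben-Chen [2023] compute one by a convex program containing a Dirichlet term of weight $\alpha$. The program treats source and target differently. They plot the resulting *symmetry error*, and they avoid it by solving a much larger problem on the product manifold.

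We ask what this error measures, and which shapes make it vanish. The error is already present in the continuous problem, where it is the only obstruction to being a metric. We compute it as $\alpha\to\infty$ and as $\alpha\to0$, and each limit leads to a rigidity theorem.

### 1.1 Related Work

*Regularized distances.* Générau, Oudet and Velichkov [2022] studied the problem on manifolds for a fixed source. They proved that it is an obstacle problem for small $\alpha$, and that this can fail for other weights. Edelstein et al. [2023] proved that the solution is a metric on the circle. They left other manifolds open and suggested that the result might extend to groups or homogeneous spaces. We know of no earlier analysis of the symmetry error.

*Narrow capture.* For large $\alpha$ the solution resembles the mean time for Brownian motion to hit a small ball. The role of the Robin function in that time is known [Doyle and Steiner 2017; Nursultanov et al. 2022]. Grotta-Ragazzo [2024] treats dimensions up to four and finds the scalar curvature in dimension four. Our problem has a free boundary, and on surfaces we need the expansion two orders beyond the Robin term.

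*Cut loci.* We use the structure theory of Myers [1935, 1936] and the rigidity theorems of Green [1963] and Pries [2009]. Spheres of revolution whose cut loci lie on parallels were studied by Sinclair and Tanaka [2007]. Here they arise from a condition that assumes no symmetry of the surface.

### 1.2 Contributions

- A classification of the closed surfaces, and of the simply connected closed 3-manifolds, on which the regularized distance is a metric for every weight.
- In all dimensions, a sufficient condition, a necessary curvature condition, and formulas for the symmetry error in both limits.
- A classification of the analytic surfaces with symmetry error $o(\alpha)$ as $\alpha\to0$.

## 2 Background

### 2.1 The Regularized Distance

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $n\ge2$, with volume $V$ and distance $d$. We write $d_y=d(\cdot,y)$. The regularized distance $u_\alpha(\cdot,y)$ from the source $y$ is the unique solution of

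$$
\begin{array}{rl}
\text{Minimize}_w & J(w)=\int_M \big(\tfrac\alpha2|\nabla w|^2-w\big)\\
\text{subject to} & |\nabla w|\le1,\quad w(y)\le0 .
\end{array}\tag{1}
$$

It vanishes at $y$. The *symmetry error* is

$$\sigma(\alpha)=\sup_{x,y}|u_\alpha(x,y)-u_\alpha(y,x)|.$$

Let $v=v_\alpha(\cdot,y)$ minimize $J$ under the weaker constraint $w\le d_y$. This function is nonnegative, continuous, and $C^1$ away from $y$, and it satisfies

$$v\le d_y,\qquad \Delta v\ge-1/\alpha,\qquad \Delta v=-1/\alpha\ \text{ on }\{v<d_y\}.\tag{2}$$

Moreover $v_\alpha=u_\alpha$ for $\alpha\le\alpha_0(M)$. See [Générau et al. 2022, Propositions 1.7 and 3.4].

### 2.2 The Green Function

Let $G$ be the symmetric mean-zero Green function, normalized by $\Delta_xG=|S^{n-1}|(1/V-\delta_y)$. Put

$$\Gamma(r)=\begin{cases}-\log r&n=2,\\ \frac{r^{2-n}}{n-2}&n\ge3,\end{cases}\qquad
\beta(r)=\begin{cases}-\frac1{24}\log r&n=4,\\ \frac{r^{4-n}}{6n(n-4)}&n\ne4.\end{cases}$$

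Let $S$ be the scalar curvature, and let $K=S/2$ on surfaces. For $x=\exp_y(r\omega)$ with $|\omega|=1$, we have, uniformly as $r\to0$,

$$G(x,y)=\Gamma(r)+R(y)+r\Lambda_y(\omega)+S(y)\beta(r)+r^{4-n}\big(T_y(\omega,\omega)+b+o(1)\big).\tag{3}$$

Here $R$ is the *Robin function*, $\Lambda$ is a 1-form and $T$ is a trace-free symmetric tensor, all continuous. We set $R=0$ for $n\ge5$ and $\Lambda=0$ for $n\ge4$. For $n=2$, $b=\pi/(2V)$. For $n\ge3$, $b=0$ and $12(n-2)T$ is the trace-free Ricci tensor. Supplemental 3 recalls the derivation.

## 3 Regularized Distances as Metrics

Every metric axiom except symmetry holds automatically.

**Proposition 3.1.** *For every $M$ and $\alpha$, $u_\alpha$ is positive off the diagonal and $u_\alpha(x,z)\le u_\alpha(x,y)+u_\alpha(y,z)$.*

The proof adapts the comparison argument that Edelstein et al. use on the circle. Thus $u_\alpha$ is a metric if and only if $\sigma(\alpha)=0$.

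A *geodesic orbit space* is a manifold in which every geodesic is an orbit of a one-parameter group of isometries [Kowalski and Vanhecke 1991]. Examples are symmetric spaces and, more generally, naturally reductive spaces such as the Berger spheres.

**Theorem 3.2.** *On a closed geodesic orbit space, $u_\alpha$ is a metric for every $\alpha>0$.*

Both statements are proved in Supplemental 2. The closed homogeneous surfaces are the round spheres, the round projective planes and the flat tori, all of which are symmetric spaces. Our main result is that they are the only examples in dimension two.

**Theorem 3.3.** *Let $M$ be a closed surface that is not homogeneous. There is $c>0$ such that $\sigma(\alpha)\ge c\alpha^{-3}$ for all large $\alpha$. If $M$ is real-analytic, then also $\sigma(\alpha)>0$ for all small $\alpha$.*

Section 4 establishes the first assertion and Section 5 the second.

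## 4 Large Weights

For large $\alpha$, the solution agrees with $d_y$ only on an approximate ball about $y$. Its radius $\epsilon$ is given by

$$\epsilon^{n-1}=\frac{V}{|S^{n-1}|\,\alpha}.$$

**Theorem 4.1.** *Fix $x\ne y$ and let $\alpha\to\infty$. If $n\le3$, then*

$$u_\alpha(x,y)-u_\alpha(y,x)=\epsilon^{n-1}\big(R(y)-R(x)\big)+O(\epsilon^n).$$

*If $n\ge4$, or if $R$ is constant, then*

$$u_\alpha(x,y)-u_\alpha(y,x)=\epsilon^{n-1}\Big(R(y)-R(x)+\beta(\epsilon)\big(S(y)-S(x)\big)\Big)+o(\epsilon^3).$$

See Supplemental 3 for the proof.

### 4.1 Surfaces

A constant Robin function does not force constant curvature [Okikiolu 2008], so the second formula is needed. On a surface it reads $\frac{\epsilon^3}{12}(K(x)-K(y))+o(\epsilon^3)$. Hence $\sigma(\alpha)\ge c\alpha^{-3}$ for large $\alpha$ unless both $R$ and $K$ are constant. The next statement, proved in Supplemental 4, completes the first part of Theorem 3.3.

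**Proposition 4.2.** *A closed surface with constant curvature $K\le0$ and constant Robin function is a flat torus.*

Grotta-Ragazzo [2024] excludes hyperelliptic surfaces and leaves general genus open. Our proof uses the polarization method of Calabi [1953], and it also covers non-orientable surfaces.

### 4.2 Higher Dimensions

A further obstruction appears when $d(x,y)$ is comparable to $\epsilon$.

**Theorem 4.3.** *If $\sigma(\alpha)=0$ for an unbounded set of weights, then $S$ is constant and $(\nabla_\xi\mathrm{Ric})(\xi,\xi)=0$ for all $\xi\in TM$.*

**Corollary 4.4.** *On a simply connected closed 3-manifold, $u_\alpha$ is a metric for every $\alpha$ if and only if $M$ is a round or Berger sphere. For a left-invariant metric on $SU(2)$ with three distinct principal moments, $u_\alpha$ fails to be a metric for every sufficiently large $\alpha$.*

So the circle theorem of Edelstein et al. does not extend to all groups or homogeneous spaces. The proofs are in Supplemental 5.

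## 5 Small Weights

Call $M$ *equiangular* if any two minimizing geodesics with the same endpoints enclose the same angle at both ends.

**Theorem 5.1.** *As $\alpha\to0$, $\sigma(\alpha)=O(\alpha)$. If $M$ is equiangular, then $\sigma(\alpha)=o(\alpha)$. If $x$ and $y$ are joined by exactly two minimizing geodesics, enclosing angles $\theta_x$ and $\theta_y$, then*

$$u_\alpha(x,y)-u_\alpha(y,x)=\frac\alpha4(\cos\theta_x-\cos\theta_y)+o(\alpha).\tag{4}$$

See Supplemental 6 for the proof.

Consider a sphere of revolution $dt^2+f(t)^2d\varphi^2$, $0\le t\le\ell$. Call it *oblate* if $f(t)=f(\ell-t)$ and the cut locus of each point at height $t$ lies at height $\ell-t$. Oblate ellipsoids of revolution have this property and prolate ones do not [Sinclair and Tanaka 2007].

**Theorem 5.2.** *For a closed real-analytic surface, exactly one of the following holds.*

1. *$M$ is homogeneous, and $\sigma\equiv0$.*
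2. *$M$ is a non-round oblate sphere, $\sigma(\alpha)>0$ for all small $\alpha$, and $\sigma(\alpha)=o(\alpha)$.*
3. *There are $c,C>0$ with $c\alpha\le\sigma(\alpha)\le C\alpha$ for all small $\alpha$.*

This contains the second part of Theorem 3.3. The proof, in Supplemental 7 and 8, starts from the observation that a family of equiangular bigons defines a family of local isometries.

## 6 Conclusions and Future Work

The symmetry error detects every non-homogeneous closed surface at all large weights, and every analytic one at all small weights. We have not excluded accidental symmetry at an intermediate weight, and our classification for small weights uses analyticity. In higher dimensions, we do not know whether symmetry for all weights characterizes geodesic orbit spaces.

---

# Supplemental Material

We write $r=d_y$ and $B_\rho=\{r<\rho\}$. Constants are uniform in $y$.

## 1 Comparison Lemmas (Section 2)

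Call a Lipschitz function $w$ a *subsolution* if $w\le d_y$ and $\Delta w\ge-1/\alpha$. Every subsolution lies below $v$. Indeed, $\Delta v=-1/\alpha$ on $\{w>v\}$, so this set is not all of $M$, and $w-v$ is subharmonic there with zero boundary values. The same argument shows that (2) determines $v$.

**Lemma S1.**

(a) *$v_\alpha=d$ on a neighborhood of the diagonal, which can be chosen uniformly for bounded $\alpha$.*

(b) *$0\le d-v_\alpha\le C\alpha$.*

*Proof.* (a) Choose $r_0$ below the injectivity radius with $\Delta r\ge1/(2r)$ on $B_{r_0}$. Define $\chi$ by

$$\chi(0)=0,\qquad\chi'(r)=\min\{1,\ c\,(r^{-1/2}-r\,r_0^{-3/2})_+\}.$$

Then $\Delta\chi(r)\ge\chi''+\chi'/(2r)\ge-\frac32c\,r_0^{-3/2}$. For small $c>0$, $\chi(r)$ is therefore a subsolution, and it equals $r$ near $y$.

(b) Embed $M$ in a Euclidean space. Choose $C_1$ so that $\psi(x)=C_1|x-x_0|^2\ge d(x,x_0)^2$ for all $x,x_0$. Since $\Delta\sqrt{a^2+\psi}\le C/a$, the function $d(x_0,y)-\sqrt{a^2+\psi}$ is a subsolution for $a=C\alpha$. Evaluate it at $x_0$. ∎

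**Lemma S2.** *Let $\Omega'\subset\Omega$ be open sets with $y\notin\overline\Omega$, and let $\eta\ge0$. Let $W\in C(\overline\Omega)$ satisfy $\Delta W=-1/\alpha$ in $\Omega$, and*

$$W\le d_y+\eta\ \text{ in }\Omega,\qquad W\le v\ \text{ on }\partial\Omega,\qquad W\ge d_y-\eta\ \text{ on }\partial\Omega'.$$

*Then $|v-W|\le\eta$ in $\Omega'$.*

*Proof.* The function $v-W$ is subharmonic and at most $\eta$ on $\partial\Omega'$, which gives the upper bound. On $\Omega\cap\{v<W-\eta\}$ we have $v<d_y$. So $v-W+\eta$ is harmonic there with zero boundary values, and the set is empty. ∎

**Lemma S3.** *$v_\alpha=u_\alpha$ for all large $\alpha$.*

*Proof.* The function $v+\epsilon^{n-1}G(\cdot,y)$ is subharmonic away from $y$. Hence

$$0\le v\le\epsilon+\epsilon^{n-1}\big(\max_{\partial B_\epsilon}G-\inf G\big)\to0.$$

Let $\mathrm{Ric}\ge-k$ with $k>0$. Fix $\rho\le\frac12$ below the injectivity radius with $\Delta r\ge2k$ on $B_\rho$. For large $\alpha$ we have $v<r$, and so $\Delta v=-1/\alpha$, outside $B_{\rho/2}$. Interior estimates then give $|\nabla v|\le\frac12$ outside $B_\rho$.

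Let $L=\sup|\nabla v|$, which is finite by Lemma S1(a). By Bochner's formula,

$$P=|\nabla v|^2+L^2(r-v)$$

is subharmonic on $B_\rho\cap\{v<r\}$. At points other than $y$ where $v=r$, we have $\nabla v=\nabla r$ and $P=1$. On $\partial B_\rho$ we have $P\le\frac14+\frac12L^2$. Thus $L^2\le\max\{1,\frac14+\frac12L^2\}$, so $L\le1$ and $v$ is admissible in (1). ∎

## 2 Proofs of the Metric Properties (Section 3)

Write $u=u_\alpha$.

*Proof of Proposition 3.1.* The subsolution $w=\chi(r)$ of Lemma S1 is admissible in (1). Put $\phi=(w-u(\cdot,y))_+$. Since $u(\cdot,y)+\phi$ is admissible,

$$\int(\alpha\nabla u\cdot\nabla\phi-\phi)\ \ge\ 0\ \ge\int(\alpha\nabla w\cdot\nabla\phi-\phi).$$

So $\nabla\phi=0$, and $\phi(y)=0$ gives $u(\cdot,y)\ge\chi(r)$. This proves positivity.

Now put $w_1=u(\cdot,y)$ and $w_2=u(\cdot,z)-u(y,z)$. The function $\min(w_1,w_2)+u(y,z)$ is admissible for the source $z$, so $J(\min(w_1,w_2))\ge J(w_2)$. Since

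$$J(\min(w_1,w_2))+J(\max(w_1,w_2))=J(w_1)+J(w_2),$$

we get $J(\max(w_1,w_2))\le J(w_1)$. The maximum is admissible for the source $y$, so it equals $w_1$ by uniqueness. Thus $w_2\le w_1$. ∎

*Proof of Theorem 3.2.* Let $\mathfrak g$ be the Lie algebra of Killing fields. Define $\mu:TM\to\mathfrak g^*$ by $\mu(\xi)(X)=\langle\xi,X\rangle$. This is the moment map of the identity component of the isometry group acting on $TM\cong T^*M$. It is proper, because Killing fields span every tangent space.

A proper moment map of a compact connected group on a connected symplectic manifold has connected fibers [Lerman et al. 1998]. Here the fibers are compact real-analytic sets, so they are connected by piecewise $C^1$ paths.

Given $\xi$, choose $X\in\mathfrak g$ whose orbit is the geodesic with initial velocity $\xi$. The Hamiltonian vector fields of $\frac12|\cdot|^2$ and of $\mu(\cdot)(X)$ agree at $\xi$, and hence so do their differentials. It follows that $|\xi|$ is constant on each fiber of $\mu$.

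By Proposition 3.1, $u$ is 1-Lipschitz in each variable. By uniqueness, it is invariant under isometries acting on both variables. At points of differentiability this gives $\mu(\nabla_1u)=\mu(-\nabla_2u)$, so $|\nabla_1u|=|\nabla_2u|$. Integrating over $M\times M$,

$$\int_M J(u(y,\cdot))\,dy=\int_M J(u(\cdot,y))\,dy.$$

Each $u(y,\cdot)$ is admissible for the source $y$. It therefore equals the minimizer $u(\cdot,y)$ for almost every $y$, and for all $y$ by continuity. ∎

## 3 Expansion for Large Weights (Section 4)

### 3.1 The Green Function

From $\Delta r=\frac{n-1}r-\frac r3\mathrm{Ric}(\omega,\omega)+O(r^2)$ we get

$$\Delta\Gamma(r)=\tfrac13r^{2-n}\mathrm{Ric}(\omega,\omega)+O(r^{3-n}).$$

The Euclidean Laplacian sends $\beta$ to $-r^{2-n}/(3n)$, and it sends $r^{4-n}T(\omega,\omega)$ to $-4(n-2)r^{2-n}T(\omega,\omega)$.

Subtract from $G$ the terms $\Gamma$, $S\beta$ and $br^{4-n}$, and also the $T$ term if $n\ge3$. The remainder $E$ satisfies $\Delta E=O(r^{3-n})$, with a Lipschitz right side if $n=2$. Elliptic estimates give:

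- for $n=2$, $E\in C^{2,1/2}$, with trace-free Hessian at $y$;
- for $n=3$, $E\in C^{1,1/2}$;
- for $n=4$, $E\in C^{0,1/2}$;
- for $n\ge5$, $E=o(r^{4-n})$.

This proves (3). The coefficients are continuous because the expansion is uniform and $G$ is continuous off the diagonal. If $R$ is constant, exchanging $x$ and $y$ in (3) shows that the odd term $\Lambda$ vanishes.

Define

$$q_y(x)=\tfrac1n\langle T_y,\nabla_y^2G(x,y)\rangle,$$

which is harmonic in $x\neq y$. Apply Schauder estimates to $G(x,\cdot)-\Gamma(d_x)-R(x)=O(r^{3-n})$ on the ball of radius $r/2$ about $y$. They bound its Hessian by $O(r^{1-n})$. Differentiating $\Gamma$ twice then gives

$$q_y(x)=r^{-n}\big(T_y(\omega,\omega)+o(1)\big).\tag{S1}$$

### 3.2 Proof of Theorem 4.1

By Lemma S3, $u_\alpha=v_\alpha$. Put $\kappa=\epsilon^{n-1}$, $t=r/\epsilon$ and $c_\epsilon=\epsilon+\kappa\Gamma(\epsilon)$. Then

$$r+\kappa\Gamma(r)=c_\epsilon+\epsilon\Phi(t),\qquad\Phi(t)=t-1+\Gamma(t)-\Gamma(1).$$

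The function $\Phi$ satisfies $\Phi''>0$ and $\Phi(1)=\Phi'(1)=0$. Also $\Phi(t)\ge ct$ for $t\ge2$, and $\Phi(\frac14)-\frac14\ge\log4-1>0$.

We apply Lemma S2 with $\Omega=\{t>\frac14\}$, $\Omega'=\{t>1\}$ and $W=h_0-\kappa G$, for two harmonic functions $h_0$. In both cases $W=\epsilon(\frac14-\Phi(\frac14))+o(\epsilon)<0\le v$ on $\partial\Omega$.

*First formula.* Let $n\le3$ and $h_0=c_\epsilon+\kappa R(y)$. By (3),

$$d_y-W=\epsilon\Phi(t)+O(\epsilon^nt)\quad\text{on }\Omega.$$

The lemma applies with $\eta=O(\epsilon^n)$. Since $G$ is symmetric, the first formula follows.

*Second formula.* Now $\Lambda=0$. Take

$$h_0=a_\epsilon(y)+\epsilon^{n+3}q_y,\qquad a_\epsilon(y)=c_\epsilon+\kappa\big(R(y)+S(y)\beta(\epsilon)\big)+b\epsilon^3.$$

By (3) and (S1), $d_y-W=\epsilon\Phi(t)+\epsilon^3e$, where

$$e=S(y)(\beta(t)-\beta(1))+b(t^{4-n}-1)+(t^{4-n}-t^{-n})T_y(\omega,\omega)+(t^{4-n}+t^{-n})\,o(1).$$

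The factor $o(1)$ is bounded on $M$ and tends to zero with $r$. At cut points, take $\omega$ to be any minimizing direction.

On $\Omega$ we have $|e|\le Ct^2$, and $\epsilon t$ is bounded. So $d_y-W>0$ unless $|t-1|\le C\epsilon$, and in that range $e=o(1)$. The lemma applies with $\eta=o(\epsilon^3)$ and gives

$$u_\alpha(x,y)+\kappa G(x,y)=a_\epsilon(y)+\epsilon^{n+3}q_y(x)+o(\epsilon^3),\tag{S2}$$

uniformly for $d(x,y)>\epsilon$. For fixed $x\ne y$ the $q$ term is $o(\epsilon^3)$. Exchange $x$ and $y$ and subtract. ∎

## 4 The Robin Function in Constant Curvature (Section 4.1)

After scaling, the universal cover is $(D,\lambda^2|dz|^2)$. Either $D=\mathbb C$ and $\lambda=1$, or $D$ is the unit disk and $\lambda=2/(1-|z|^2)$. Correspondingly, let

$$\psi=\frac{\pi}{2V}|z|^2\qquad\text{or}\qquad\psi=-\frac{2\pi}V\log(1-|z|^2),$$

so that $\Delta\psi=2\pi/V$.

Take any disk $D'\Subset D$ centered at $0$. Let $\Pi$ be the finite set of deck transformations $\gamma$ with $\gamma D'\cap D'\ne\emptyset$. The function

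$$H(z,w)=G(z,w)-\psi(z)-\psi(w)+\sum_{\gamma\in\Pi}\log|z-\gamma w|$$

is locally bounded on $D'\times D'$. Its singularities are therefore removable, and it is harmonic in each variable. So it is a convergent series in $z^jw^k$, $z^j\bar w^k$ and their conjugates. In particular $H(z,z)=\widehat H(z,\bar z)$, with $\widehat H$ holomorphic on $D'\times D'$. Letting $w\to z$ gives

$$\sum_{\gamma\in\Pi\setminus\{1\}}\log|z-\gamma z|=\log\lambda+2\psi+H(z,z)-R.\tag{S3}$$

*The surface is orientable.* Double (S3), exponentiate, and replace $\bar z$ by an independent variable $\zeta$. Both sides become holomorphic on $D'\times D'$, and they remain equal. Since $R$ is constant, the right side has no zeros.

If some $\gamma$ reverses orientation, choose $D'$ to contain $\gamma(0)$. The left side then has the factor $z-\gamma(\bar\zeta)$, which vanishes at $(\gamma(0),0)$. This is a contradiction.

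*The surface is not hyperbolic.* Suppose it is. All $\gamma$ are now holomorphic, so $k=\partial_z\partial_{\bar w}H$ agrees with $\partial_z\partial_{\bar w}G$ off the singular set. Thus $k$ is defined on $D\times D$, is holomorphic in $z$, and is antiholomorphic in $w$. Applying $\partial_z\partial_{\bar z}$ to (S3) and using the symmetry of $G$,

$$2k(z,z)=-(1+4\pi/V)(1-|z|^2)^{-2}.$$

Hence $2k(z,w)=-(1+4\pi/V)(1-z\bar w)^{-2}$, and $k(z,0)$ is a nonzero constant. But $k(z,0)\,dz$ is invariant under deck transformations, since $G(\cdot,w)$ is. So $\gamma'\equiv1$ for every $\gamma$, which is impossible for a nontrivial automorphism of the disk. ∎

## 5 The Ricci Condition (Section 4.2)

*Proof of Theorem 4.3.* By Theorem 4.1, $R$ and $S$ are constant. For $n=4$, the logarithmic term gives this for $S$ first. This settles $n=2$, so let $n\ge3$.

Let $\alpha\to\infty$ through weights with $\sigma(\alpha)=0$. Then $h=u_\alpha+\kappa G$ is symmetric, and $a_\epsilon$ does not depend on $y$. The estimates leading to (S2) show that $u_\alpha<d$ on $\{d>2\epsilon\}$. On this set $h$ is harmonic in $x$, and by symmetry also in $y$. Hence

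$$\Box h=0,\qquad\text{where }\Box=\Delta_x-\Delta_y.$$

By (S1) and (S2), locally uniformly on $\{(z,\xi)\in TM:|\xi|>2\}$,

$$\epsilon^{-3}\Big(h\big(\exp_z\tfrac{\epsilon\xi}2,\ \exp_z\tfrac{-\epsilon\xi}2\big)-a_\epsilon\Big)\longrightarrow Q(z,\xi)=\frac{T_z(\xi,\xi)}{|\xi|^{n+2}}.$$

Fix a chart and write $\Box$ in the coordinates $(z,\xi)\mapsto(\exp_z\frac\xi2,\exp_z\frac{-\xi}2)$. It changes sign under $\xi\mapsto-\xi$, so the coefficients of $\partial_{\xi_i}\partial_{\xi_j}$ vanish at $\xi=0$. After the substitution $\xi\mapsto\epsilon\xi$, the coefficients of $\epsilon\Box$ therefore converge smoothly to those of an operator $\Box_0$. Passing to the limit in distributions gives $\Box_0Q=0$.

Take the chart to be normal. Then the metric is Euclidean up to second-order terms, and $\exp_z(\pm\xi/2)=z\pm\xi/2$ up to third-order terms in $(z,\xi)$. So $\Box_0=2\sum_i\partial_{z_i}\partial_{\xi_i}$ at $z=0$. Since $Q$ is smooth, we obtain

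$$2|\xi|^2(\operatorname{div}T)(\xi)=(n+2)(\nabla_\xi T)(\xi,\xi).$$

As $S$ is constant, $\nabla T$ is a nonzero multiple of $\nabla\mathrm{Ric}$, and $\operatorname{div}T=0$ by the contracted Bianchi identity. ∎

*Proof of Corollary 4.4.* Round and Berger spheres are covered by Theorem 3.2. Conversely, a 3-manifold with $(\nabla_\xi\mathrm{Ric})(\xi,\xi)\equiv0$ is locally homogeneous [Pedersen and Tod 1999]. If it is closed and simply connected, it is therefore $SU(2)$ with a left-invariant metric.

Following Milnor [1976], take an orthonormal left-invariant frame with $[e_2,e_3]=\lambda_1e_1$ and cyclically. Put $\mu_i=\frac12(\lambda_1+\lambda_2+\lambda_3)-\lambda_i$. Then $\mathrm{Ric}(\xi,\xi)=2\sum_{\rm cyc}\mu_2\mu_3\xi_1^2$, and geodesics satisfy $\dot\xi_1=(\mu_3-\mu_2)\xi_2\xi_3$ and cyclically. Thus

$$(\nabla_\xi\mathrm{Ric})(\xi,\xi)=4(\mu_1-\mu_2)(\mu_2-\mu_3)(\mu_3-\mu_1)\,\xi_1\xi_2\xi_3.$$

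The $\lambda_i$ are proportional to the principal moments. So this expression vanishes identically only when two moments agree, which is the round or Berger case. Theorem 4.3 now gives both claims. ∎

## 6 Blow-up at the Cut Locus (Section 5)

**Lemma S4.** *For a Lipschitz function $\psi$ on $\mathbb R^n$, there is at most one continuous $w\le\psi$ with $\psi-w$ bounded, $\Delta w\ge-1$, and $\Delta w=-1$ on $\{w<\psi\}$.*

We denote this function by $\mathcal R\psi$.

*Proof.* Let $w_1,w_2$ be two such functions. Mollifying $\psi$ at a large scale and subtracting a constant gives $\tilde\psi\le\psi$ with $\psi-\tilde\psi$ bounded and $\Delta\tilde\psi\ge-\frac12$. For $0<s<1$, put

$$W=(1-s)w_1+s\big(\tilde\psi-\tfrac1{2n}\sqrt{1+|\xi|^2}\big).$$

Then $W\le\psi$ and $\Delta W\ge-1$. The set $\{W>w_2\}$ is bounded and $W-w_2$ is subharmonic on it, so it is empty. Let $s\to0$, and then exchange $w_1$ and $w_2$. ∎

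*Proof of Theorem 5.1.* For small $\alpha$ we have $u_\alpha=v_\alpha$, so Lemma S1(b) gives $\sigma=O(\alpha)$.

Let $\alpha_j\to0$ and $(x_j,y_j)\to(x,y)$, and identify tangent spaces by converging orthonormal frames. Along a subsequence,

$$\alpha_j^{-1}\big(d(\exp_{x_j}\alpha_j\xi,\ \exp_{y_j}\alpha_j\eta)-d(x_j,y_j)\big)\to\psi(\xi,\eta)$$

locally uniformly. The functions $\alpha_j^{-1}(u_{\alpha_j}(\exp_{x_j}\alpha_j\xi,y_j)-d(x_j,y_j))$ are uniformly Lipschitz on compact sets, and the rescaled metrics converge smoothly to the Euclidean one. By (2) and Lemma S1(b), every limit of these functions satisfies the conditions of Lemma S4 for $\psi(\cdot,0)$. The same holds with the variables exchanged, so

$$\frac{u_{\alpha_j}(x_j,y_j)-u_{\alpha_j}(y_j,x_j)}{\alpha_j}\to\mathcal R[\psi(\cdot,0)](0)-\mathcal R[\psi(0,\cdot)](0).\tag{S4}$$

*Two geodesics.* Take $(x_j,y_j)=(x,y)$. By the first variation formula, in suitable coordinates $\psi(\xi,0)$ is a linear function minus $s|\xi_1|$, with $s=\sin(\theta_x/2)$. The operator $\mathcal R$ replaces $s|\xi_1|$ by $(\xi_1^2+s^2)/2$ on $|\xi_1|\le s$. The value at $0$ is $-s^2/2=(\cos\theta_x-1)/4$, which proves (4).

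*Equiangular manifolds.* It suffices to show that every limit (S4) is zero. If $x=y$, this follows from Lemma S1(a).

Otherwise, equiangularity gives a linear isometry $O:T_xM\to T_yM$ taking the initial velocity of each minimizing geodesic from $x$ to $y$ to its final velocity. At nearby points of differentiability, the gradient of $d$ is close to $(-\dot\gamma(0),O\dot\gamma(0))$ for one such geodesic $\gamma$. So $\psi$ is constant in all directions $(\xi,O\xi)$, and $\psi(\xi,0)=\psi(0,-O\xi)$. By Lemma S4, the two terms in (S4) are equal. ∎

## 7 Equiangular Surfaces (Section 5)

Let $M$ be a closed analytic surface. Call $(x,y)$ *regular* if exactly two minimizing geodesics join these points and they are conjugate along neither. We use the following results.

- The cut locus $\mathrm{Cut}(x)$ is a finite connected graph and a deformation retract of $M\setminus\{x\}$. If it is not a point, then the valence of $y$ is the number of minimizing geodesics from $x$ to $y$, and $(x,y)$ is regular for all but finitely many $y\in\mathrm{Cut}(x)$ [Myers 1935, 1936]. The regular points form analytic curves, which we call *edges*.
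- A surface on which every cut locus is a point is a round sphere [Green 1963].
- A projective plane all of whose geodesics are closed is round [Pries 2009].
- On a simply connected analytic manifold, local Killing fields extend globally [Nomizu 1960].

**Proposition S5.** *If $\theta_x=\theta_y$ for all regular pairs, then $M$ is homogeneous or an oblate sphere. Conversely, analytic oblate spheres are equiangular.*

*Proof.* Write $\theta$ for the common angle. Write $e_i$ and $w_i$, $i=1,2$, for the initial and final unit velocities of the two geodesics.

*Step 1: pairs with $\theta<\pi$ produce isometries.* Near such a pair, $d=\min(d_1,d_2)$ with $d_i$ analytic, and the pairs with $d_1=d_2$ are regular. Since $w_1,w_2$ are independent, the equations

$$d_1(x',y')=d_2(x',y')=c$$

define $y'=\phi_c(x')$ for $(x',c)$ near $(x,d(x,y))$. Differentiating in $x'$ gives $(d\phi_c)^Tw_i=e_i$. The two bases have the same Gram matrix, so $\phi_c$ is a local isometry. In particular $K(y)=K(x)$. Differentiating in $c$ gives $\langle\partial_c\phi_c,w_i\rangle=1$, so $\partial_c\phi_c\circ\phi_c^{-1}$ is a nonzero local Killing field.

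*Step 2: straight edges.* Call an edge of $\mathrm{Cut}(x)$ *straight* if $\theta\equiv\pi$ on it. On any other edge, $\theta<\pi$ on a dense set, by analyticity.

The tangent to an edge is orthogonal to $w_1-w_2$, so $d_x$ equals a constant $L$ on a straight edge. There the two geodesics form a closed geodesic of length $2L$, for an interval of initial directions. By analyticity, all geodesics through $x$ have period $2L$. Their lifts from one point of the universal cover $\widetilde M$ all meet at time $2L$, so none minimizes longer and $\widetilde M$ is compact.

Parametrize the edge as $y(s)=\exp_x(\pm Le_1(s))$. If $M$ were oriented, $d\exp_x$ would preserve orientation at both points $\pm Le_1$, since there are no conjugate points on either segment. Then $(w_1,y')$ and $(w_2,y')$ would have the same orientation, contradicting $w_2=-w_1$. So straight edges occur only on the projective plane.

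*Step 3: constant curvature.* If $K>0$, then $M$ is homogeneous. If $K\le0$, take a side pairing $\gamma$ of a Dirichlet polygon. Its side gives a regular pair, which we may take with $\theta<\pi$ by Step 2. Lift $\phi_c$ to an isometry of $\widetilde M$, in such a way that $\phi_c$ and $\gamma\phi_c$ both move every point of an open set by $c>0$.

No isometry of the hyperbolic plane does this, and in the Euclidean plane only translations do. So $\gamma$ is a translation. The side pairings generate the deck group, and hence $M$ is a flat torus.

*Step 4: nonconstant curvature forces a sphere of revolution.* Some regular pair has $\theta<\pi$. Otherwise all edges are straight. By Step 2, either every cut locus is then a point, or $M$ is a projective plane with all geodesics closed. In both cases $K$ would be constant.

Step 1 therefore gives a nonzero Killing field $Z$ on $\widetilde M$. It is unique up to scale, since two independent ones would force $K$ to be constant. Call the images in $M$ of its zeros *poles*. Near a pole, $K$ is a nonconstant analytic function of the radius. Elsewhere it is locally a nonconstant analytic function of one coordinate transverse to $Z$. So the components of the level sets of $K$ are poles and embedded circles without poles. We call these circles *parallels*.

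Let $x$ be a point other than a pole, and suppose that $\mathrm{Cut}(x)$ has a straight edge. Then $M$ is a projective plane, and every geodesic of $\widetilde M$ meeting the $Z$-orbit of a lift of $x$ has period $4L$. These geodesics cover an open subset of the unit tangent bundle. By analyticity all geodesics are closed, contradicting Pries's theorem.

So $\mathrm{Cut}(x)$ has no straight edge. By Step 1, it is a point or a connected subset of one parallel. Hence $M\setminus\{x\}$ is homotopy equivalent to a point or a circle, and $M$ is a sphere or a projective plane.

In the projective case, $\mathrm{Cut}(x)$ is a noncontractible parallel. For $x'$ on it, $\mathrm{Cut}(x')$ is another one, and the two are disjoint. This is impossible, since noncontractible loops in the projective plane intersect. Thus $M$ is a sphere, $Z$ generates a circle action, and the metric is $dt^2+f(t)^2d\varphi^2$.

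*Step 5: the sphere is oblate.* Let $x$ have height $t\in(0,\ell)$. In each direction, the closed meridian through $x$ minimizes at least until the pole, and at most for time $\ell$. So one of its cut points has height at most $\ell-t$, and the other has height at least $\ell-t$. Hence $\mathrm{Cut}(x)$ lies at height $\ell-t$.

The isometries $\phi_c$ now give $K(t)=K(\ell-t)$ on an interval, and so everywhere. We have $f''+Kf=0$, $f(0)=f(\ell)=0$ and $f'(0)=-f'(\ell)=1$. It follows that $f(t)=f(\ell-t)$.

*Step 6: the converse.* Let $x$ and $y$ be joined by at least two minimizing geodesics on an oblate sphere. If they are poles, the claim follows from rotational symmetry.

Suppose next that $\mathrm{Cut}(x)=\{y\}$. The map from initial to final directions is then a homeomorphism of unit circles. It preserves the component along the parallel, by Clairaut's relation and $f(t)=f(\ell-t)$. Such a homeomorphism is an isometry.

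In the remaining case $y$ has valence two, so there are exactly two geodesics. The isometry $(t,\varphi)\mapsto(\ell-t,\varphi_x+\varphi_y-\varphi)$ exchanges $x$ and $y$, and hence exchanges the two angles. ∎

## 8 Exact Symmetry on Spheres of Revolution (Section 5)

**Proposition S6.** *An analytic sphere of revolution with $\sigma(\alpha)=0$ for a sequence $\alpha\to0$ is round.*

*Proof.* Let $o$ and $o'$ be the poles $t=0$ and $t=\ell$. Put

$$m=1/\alpha,\qquad F(t)=\int_t^\ell f,\qquad p=f'+f^2/F.$$

Let $j$ solve $j''+Kj=0$ with $j(0)=1$ and $j'(0)=0$. The functions $j$, $p$ and $f^2/F$ are analytic on $[0,\ell]$, and $p(0)=p(\ell)=1$.

*Source at the pole.* Near $\ell$, the function $f/F\sim2/(\ell-t)$ is increasing, and $f'/f\sim-1/(\ell-t)$. For small $\alpha$, take $\rho$ near $\ell$ with $f(\rho)/F(\rho)=m$. Define $U$ by $U'=mF/f$ and $U(\rho)=\rho$.

Then $\Delta U=-m$ away from $o$, $U'(\rho)=1$, and $U<t$ for $t>\rho$. Also $\Delta t=f'/f\ge-m$ for $t\le\rho$. By (2), $u_\alpha(\cdot,o)$ equals $t$ for $t\le\rho$ and $U$ for $t\ge\rho$. At $\rho$ we have $-U''=p/f>0$.

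*Moving the source.* Keep $\alpha$ fixed, and let $y_\delta$ be the point $(t,\varphi)=(\delta,0)$. For $t$ near $\rho$, the second variation formula gives

$$d_{y_\delta}=t-\delta\cos\varphi+\delta^2\frac{j(t)}{2f(t)}\sin^2\varphi+O(\delta^3).$$

Let $\zeta'=-\zeta/f$ with $\zeta(\rho)=1$. Then $\zeta e^{i\varphi}$ is a conformal coordinate on $M\setminus\{o\}$ that vanishes at $o'$. So

$$W=U-\delta\zeta\cos\varphi+\delta^2(c_0+c_2\zeta^2\cos2\varphi)$$

satisfies $\Delta W=-m$. With $f,j,p$ evaluated at $\rho$, choose the constants so that

$$c_0+c_2\cos2\varphi=\frac1{2f}\Big(j\sin^2\varphi-\frac{\cos^2\varphi}p\Big).$$

Writing $\tau=t-\rho$, we obtain

$$d_{y_\delta}-W=\frac p{2f}\Big(\tau-\frac{\delta\cos\varphi}p\Big)^2+O(|\tau|^3+\delta^3).$$

Fix a small $\tau_0>0$ and let $\delta\to0$. This difference is $O(\delta^3)$ on the curve $\tau=\delta\cos\varphi/p$. It is at least $-C\delta^3$ for $|\tau|\le\tau_0$. It is positive for $\tau\ge\tau_0$, since $U<t$ there. On $\tau=-\tau_0$, Proposition 3.1 gives $u_\alpha(\cdot,y_\delta)\ge t-\delta>W$.

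Lemma S2 therefore applies, with $\Omega=\{\tau>-\tau_0\}$ and $\Omega'=\{\tau>\delta\cos\varphi/p\}$. Evaluating at $o'$,

$$u_\alpha(o',y_\delta)=U(\ell)+\frac{j-1/p}{4f}\,\delta^2+O(\delta^3).$$

*Using symmetry.* Suppose $\sigma(\alpha)=0$. Then $u_\alpha(o,o')=U(\ell)<\ell$. So the radial function $u_\alpha(\cdot,o')$ has Laplacian $-m$ near $o$, and

$$u_\alpha(y_\delta,o')=U(\ell)-\tfrac m4\delta^2+O(\delta^3).$$

Comparing the two expansions gives $p\,(j+f^2/F)=1$ at $t=\rho$. This holds for a sequence $\rho\to\ell$, and so on all of $[0,\ell]$ by analyticity.

Rewrite the identity as $j/f=1/(pf)-f/F$ and differentiate. Using $(j/f)'=-1/f^2$ and $(f/F)'=p/F$, we find

$$p'=\frac fF\,p\,(1-p^2).$$

Since $p(0)=1$, it follows that $p\equiv1$. Differentiating $f'+f^2/F=1$ gives $KF=1+f'$. Differentiating again gives $K'F=0$, so $K$ is constant. ∎

*Proof of Theorem 5.2.* If some regular pair has $\theta_x\ne\theta_y$, Theorem 5.1 gives case 3. Otherwise, by Proposition S5, $M$ is homogeneous or a non-round oblate sphere. In the first case Theorem 3.2 gives case 1. In the second, Theorem 5.1 and Propositions S5 and S6 give case 2. ∎
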